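# The cost of searching a manifold with a k-d tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth exponent of nearest neighbor search in the ordinary k-d tree, for data on a $d$-dimensional analytic manifold in $\mathbb R^D$. With round-robin splits, exact search visits $n^{\gamma+o(1)}$ leaves, where $\gamma=\max_J\,(|J|/D-\operatorname{rk}(J)/d)$ and $\operatorname{rk}(J)$ is the dimension of the projection of the manifold on the coordinates $J$. On the Swiss roll, for instance, $\gamma=1/6$. With maximum-spread splits, exact search examines a number of points that is bounded in probability, on every $C^2$ manifold.

## 1 Introduction

Nearest neighbor search with a k-d tree degrades quickly as the number of features grows. Bazzani and Dasgupta [BD26] recently made this quantitative: for $n$ points drawn from a bounded density on $[0,1]^D$, exact search visits every leaf once $D=\Omega(\log n)$. For fixed $D$, Friedman, Bentley and Finkel [FBF77] argued heuristically that only a bounded number of points is examined, so that a query takes time $O(\log n)$.

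The usual explanation for the success of k-d trees on data with many features is that such data have low intrinsic dimension. Characterizing the performance of k-d trees on these distributions is posed as an open problem in [BD26].

We give the characterization for a fixed distribution on a manifold, as $n\to\infty$. The data are not rotated and the medians are not perturbed. For the round-robin tree, low intrinsic dimension is not enough: a query takes logarithmic time on a sphere and polynomial time on a cylinder, and a single formula gives the exponent. For the maximum-spread tree of [FBF77], a query takes logarithmic time on every manifold.

### 1.1 Search with k-d trees

A k-d tree [Ben75] recursively splits the data at the median of one coordinate. The *round-robin* rule cycles through the coordinates. The *maximum-spread* rule picks the coordinate in which the data of the node have the largest range. *Defeatist* search looks only in the leaf of the query, while *comprehensive* search backtracks until it has certified the nearest neighbor.

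Our formula has a simple interpretation. A round-robin tree of depth $\log n$ spends a fraction $|J|/D$ of its levels on a set $J$ of coordinates. These coordinates see only $\operatorname{rk}(J)$ of the $d$ degrees of freedom of the data. Resolving those degrees of freedom to the nearest neighbor distance $n^{-1/d}$ takes a fraction $\operatorname{rk}(J)/d$ of the levels. Each surplus level cuts through nearest neighbor balls and doubles the work.

The main difficulty is to show that nothing worse happens. On the manifold, the cells are curved, need not be convex, and are cut in more directions than there are dimensions. We control them with a potential that measures each cell at many thicknesses at once.

### 1.2 Background and related work

The closest work is [BD26]. For uniform data on $[0,1]^D$ and leaves of size $\Omega(\log n)$, it shows that comprehensive search in the round-robin tree visits $2^{O(D)}$ leaves, and that defeatist search succeeds if the leaves also hold $D^{O(D)}$ points. Those bounds are explicit in $D$, which ours are not, but they do not cover data on a manifold.

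Other results change the tree or the question. Maneewongvatana and Mount [MM01] study sliding-midpoint splits for data on a flat. Dickerson, Duncan and Goodrich [DDG00] obtain polylogarithmic time for approximate search by cutting the longest side of each cell. Dasgupta and Sinha [DS13] and Ram and Sinha [RS19] analyze defeatist search with random directions or rotations, together with randomized or overlapping splits. Dasgupta and Freund [DF08] and Vempala [Vem12] show that randomization makes diameters decrease at a rate set by the intrinsic dimension. Small diameters alone do not bound the cost of search, which depends on how thin the cells are.

We borrow several ideas. Counting the leaves met by an axis-parallel flat is the classical argument for partial match and range queries [Ben75, LW77]. Applying relative VC bounds to the intersections of data-dependent cells with a fixed multiscale cover is from Kpotufe [Kpo09]. Working in long stages and losing a constant at each is the induction on scales familiar from harmonic analysis, as in [Gut15]. The rank inequalities that appear below also govern Brascamp–Lieb inequalities [Bar98], though we do not use that theory.

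## 2 Detailed overview of results

Throughout, $M\subset\mathbb R^D$ is an embedded $C^2$ submanifold of dimension $d\ge1$. The distribution $\mu$ has a density with respect to volume on $M$, and its support is a compact subset of $M$. The density need not be continuous, bounded, or bounded below. To rule out ties at the medians, we assume that each coordinate has a continuous distribution.

The $n$ data points and the query $X$ are drawn independently from $\mu$. We write $R$ for the distance from $X$ to the nearest data point and $B(x,\rho)$ for a closed Euclidean ball. Logarithms are in base 2.

### 2.1 Coordinate ranks

For $x\in M$ and $J\subset[D]$, let $\operatorname{rk}_x(J)$ be the dimension of the projection of the tangent space at $x$ on the coordinates in $J$.

**Definition 1.** The distribution $\mu$ is *regular* if $\operatorname{rk}_x$ equals a fixed function $\operatorname{rk}$ on a relatively open subset of $M$ of full $\mu$-measure.

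If $M$ is connected and real-analytic, then $\mu$ is regular, since each rank is maximal outside a closed set of zero volume. For regular $\mu$ we have $\operatorname{rk}(\{j\})=1$ for every $j$, because no coordinate has an atom.

**Definition 2.** A regular $\mu$ is *balanced* if $[D]$ can be partitioned into blocks such that $|S|/D=\operatorname{rk}(S)/d$ for every block $S$, and $|J|/D<\operatorname{rk}(J)/d$ for every nonempty proper subset $J$ of a block.

A single block is allowed. The ranks of the blocks necessarily sum to $d$.

### 2.2 Search setup

The tree has depth $h\le\log n$. A node holding $m$ points picks a coordinate $j$, takes the $\lceil m/2\rceil$-th smallest value $\theta$ of that coordinate, and sends $\{x_j\le\theta\}$ to the left. Thus a node at depth $\ell$ holds $\lfloor n/2^\ell\rfloor$ or $\lceil n/2^\ell\rceil$ points. The round-robin rule takes $j=1+(\ell\bmod D)$.

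The *cells* at depth $\ell$ are axis-parallel boxes that partition $\mathbb R^D$. We write $A_\ell(x)$ for the one containing $x$. For a box $A$, let $A^\rho$ be the closed box obtained by extending each side by $\rho$ at both ends.

Comprehensive search first recurses into the child on the side of the query. It then recurses into the other child if the cell of that child meets the ball around $X$ through the best point found so far. Let $V$ be the number of leaves it visits.

### 2.3 Main results

**Theorem 1.** *Let $\mu$ be regular and let $0\le a<1$. Consider the round-robin tree with leaves of size $n^{a+o(1)}$, that is, with $h=(1-a+o(1))\log n$. Define*

$$
\gamma(a)=\max_{J\subset[D]}\left((1-a)\frac{|J|}{D}-\frac{\operatorname{rk}(J)}{d}\right),
\qquad
a^*=1-\min_{J\ne\emptyset}\frac{\operatorname{rk}(J)/d}{|J|/D}.
$$

*(i) As $n\to\infty$, $\ \log V/\log n\to\gamma(a)$ in probability.*

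*(ii) The probability that defeatist search finds the nearest neighbor tends to $1$ if $a>a^*$, and to $0$ if $a<a^*$.*

Our other two results give bounded cost, in the following sense.

**Definition 3.** A splitting rule is *local* on $\mu$ if for every $\delta>0$ there is an $N$ such that, for all $n$ and $h$, the following holds with probability at least $1-\delta$. Every cell on the path of $X$ that holds at least $N$ data points contains $B(X,R)$.

On this event, comprehensive search examines either a single leaf or at most $2N$ points. With leaves of constant size it therefore takes time $O(\log n)$. Defeatist search is correct on this event if the leaves hold at least $N$ points.

**Theorem 2.** *The round-robin rule is local on every balanced $\mu$.*

**Theorem 3.** *The maximum-spread rule is local on every $\mu$, regular or not.*

The table gives examples for the round-robin rule. The middle column is for leaves of constant size, and its bounds hold in probability. Under the maximum-spread rule, every entry of that column becomes $O(1)$.

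| Manifold | Leaves visited | $a^*$ |
|---|---|---|
| Any analytic curve | $O(1)$ | $0$ |
| Sphere, or any $M$ with $\operatorname{rk}(J)=\min(\lvert J\rvert,d)$ | $O(1)$ | $0$ |
| Torus $(\cos s,\sin s,\cos t,\sin t)$ | $O(1)$ | $0$ |
| Cylinder $(\cos s,\sin s,t)$ | $n^{1/6+o(1)}$ | $1/4$ |
| Swiss roll $(s\cos s,s\sin s,t)$ | $n^{1/6+o(1)}$ | $1/4$ |
| (Analytic curve in $\mathbb R^{D-d+1}$) $\times\,\mathbb R^{d-1}$ | $n^{(1-1/d)(1-d/D)+o(1)}$ | $1-\frac{D}{d(D-d+1)}$ |

The last row has the largest possible exponent for given $d$ and $D$, since a set of rank $k$ has at most $D-d+k$ elements.

### Analysis outline

Section 3 reduces each statement to a small patch of $M$ and collects some tools. Section 4 derives Theorems 1 and 2 from a deterministic bound on the overlap of thickened cells (Proposition 7). Section 5 proves that bound. Section 6 proves Theorem 3.

## 3 Proof preliminaries

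### 3.1 Two facts about convex sets

The *width* of an affine function on a convex set is the length of its range there.

**Lemma 4 (Slabs).** *Let $K\subset\mathbb R^d$ be bounded and convex, and let the affine function $g$ have width $w>0$ on $K$. For every $\theta$ and $r$,*

$$
\operatorname{vol}\{u\in K:|g(u)-\theta|\le r\}\le \frac{2dr}{w}\operatorname{vol}K .
$$

*Proof.* Push volume on $K$ forward by $g$, and let $p$ be the resulting density. The closure of $K$ contains the cones from the section $\{g=t\}$ to a minimizer and to a maximizer of $g$. Their total volume is $p(t)w/d$. Hence $p(t)\le d\operatorname{vol}(K)/w$. ∎

For a $D\times d$ matrix $G$, let $H(G)$ be the maximum of $1/\sigma_{\min}(G_J)$ over nonempty sets $J$ of linearly independent rows.

**Lemma 5 (Hoffman's bound [Hof52]).** *Let $\psi$ be an affine map with linear part $G$, and let $A$ be a closed box with $\psi^{-1}(A)\neq\emptyset$. For every $u$,*

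$$
\operatorname{dist}(u,\psi^{-1}(A))\le H(G)\operatorname{dist}(\psi(u),A).
$$

*Proof.* Let $u^*$ be the point of $\psi^{-1}(A)$ nearest to $u$. By Carathéodory's theorem, $u-u^*=G_J^\top y$, where $J$ indexes independent constraints that are tight at $u^*$ and each $y_j$ has the outward sign. Thus

$$
\|u-u^*\|^2=\langle y,G_J(u-u^*)\rangle\le\|y\|\operatorname{dist}(\psi(u),A).
$$

Finally, $\|y\|\le H(G)\|u-u^*\|$. ∎

### 3.2 Reduction to a patch

Let $Q_0=[0,1)^d$. All dyadic cubes below are subcubes of $Q_0$. For a cube $Q$, let $3Q$ be the closed concentric cube with three times the side.

If $\operatorname{rk}_x(I)=|I|=d$, then near $x$ the manifold is a graph over the coordinates $I$. A *patch* is a $C^2$ bi-Lipschitz parametrization $\varphi:3Q_0\to M$ of such a graph, in which $\varphi_I$ is a dilation followed by a translation. Countably many sets $\varphi(Q_0)$ cover $\mu$-almost all of $M$.

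When $\mu$ is regular, call $I$ a *basis* if $\operatorname{rk}(I)=|I|=d$. In this case we take the patches inside the open set of Definition 1, and small enough that $\varphi_{I'}$ is bi-Lipschitz for every basis $I'$. We may prescribe the basis $I$ over which the patches are graphs. The same sets of rows of the Jacobian $\nabla\varphi(u)$ are independent at every $u$, so $H(\nabla\varphi(u))$ is bounded on $3Q_0$.

Fix a patch, and let $f$ be the density of $\mu$ in the parameter $u$. For $\Lambda\ge1$, let $E$ be the set of $u\in Q_0$ such that

$$
f(u)\le\Lambda,\qquad H(\nabla\varphi(u))\le\Lambda,\qquad
\Lambda^{-1}\rho^d\le\mu(B(\varphi(u),\rho))\le\Lambda\rho^d\quad\text{for all }0<\rho\le1 .
$$

By Lebesgue's differentiation theorem, $\varphi(E)$ exhausts $\mu$-almost all of $\varphi(Q_0)$ as $\Lambda\to\infty$. So finitely many sets $\varphi(E)$ carry all but an arbitrarily small part of the mass. It therefore suffices to bound the probability of each bad event intersected with $\{X\in\varphi(E)\}$, for one fixed patch and one fixed $\Lambda$.

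From now on, all events concerning the query are understood to be intersected with this one. We write $X=\varphi(u)$, where $u$ has the sub-probability law $\nu=f\mathbf 1_E\,du$. For $\rho\le1$,

$$
\Pr(R>\rho)\le e^{-n\rho^d/\Lambda},\qquad
\Pr\big(B(X,\rho)\text{ holds at least }m\text{ data points}\big)\le\frac{\Lambda n\rho^d}{m}. \tag{1}
$$

Constants $c,C>0$ may depend on $\mu$, $\varphi$ and $\Lambda$, and may change from line to line. They never depend on $n$ or on the tree.

### 3.3 Mass of cells and of empty regions

**Lemma 6.** *There is a constant $C_1$ such that the following hold with probability tending to $1$.*

*(i) Every box holding $m$ data points has $\mu$-mass at most $C_1(m+\log n)/n$.*

*(ii) For every box $A$ and every dyadic cube $Q$ of side at least $1/(2n)$, if $A\cap\varphi(Q)$ holds no data point, then its $\mu$-mass is at most $C_1\log n/n$.*

*Proof.* Let $\mu_n$ be the empirical measure. For a class of sets with $2n$-th shatter coefficient $\mathcal S$, the relative VC bound (see [Kpo09]) shows that with probability at least $1-1/n$, every member $F$ satisfies

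$$
\mu(F)\le2\mu_n(F)+5\ln(4n\mathcal S)/n .
$$

Apply this to all boxes and their intersections with the $O(n^d)$ fixed sets $\varphi(Q)$. For this class, $\mathcal S$ is polynomial in $n$. ∎

## 4 Cost of search in the round-robin tree

In this section $\mu$ is regular. Two quantities describe the tree on a patch. The first is the *overlap*

$$
W(\ell,\rho)=\sum_{A\text{ at depth }\ell}\operatorname{vol}\{u\in Q_0:\varphi(u)\in A^\rho\}.
$$

The second is the *boundary volume* $\beta(\ell,r)$. It is the volume of the set of $u\in Q_0$ for which some coordinate of $\varphi(u)$ is within $r$ of an endpoint of the corresponding side of $A_\ell(\varphi(u))$. Outside this set, $B(\varphi(u),r)$ lies in that cell. Both quantities are nondecreasing in each argument.

**Proposition 7.** *The following bounds hold uniformly over all round-robin trees with nonempty cells, whatever their thresholds.*

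*(a) For all $\varepsilon,\alpha_0>0$ there is a $C$ such that, for all $\ell$ and all $\rho\ge2^{-\alpha_0\ell}$,*

$$
W(\ell,\rho)\le C\,2^{\varepsilon\ell}\max_{J\subset[D]}2^{\ell|J|/D}\rho^{\operatorname{rk}(J)} .
$$

*(b) If $\mu$ is balanced, then $\beta(\ell,r)\le C\,r\,2^{\ell/d}$ for all $\ell$ and $r$.*

The proof is in Section 5. The next lemma links the two quantities.

**Lemma 8.** *Let $Z$ be the number of pairs $(A,Q)$ in which $A$ is a cell at depth $\ell$, $Q$ is a dyadic cube of side $s$, and $\varphi(Q)$ meets $A$. Then*

$$
\beta(\ell,r)\le C r s^{d-1}Z
\qquad\text{and}\qquad
Z\le s^{-d}\,W(\ell,Cs).
$$

*Proof.* Every coordinate $j$ belongs to a basis $I'$, and $\varphi_{I'}$ is bi-Lipschitz. Hence $\operatorname{vol}\{u\in Q:|\varphi_j(u)-\theta|\le r\}\le Crs^{d-1}$ for every $\theta$. The sides of a cell have at most $2D$ endpoints, which gives the first bound. For the second, note that $\varphi(Q)\subset A^{Cs}$ whenever $\varphi(Q)$ meets $A$. ∎

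### 4.1 Upper bounds

*Proof of Theorem 2.* Let $r=bn^{-1/d}\le1$. The query is independent of the tree, so (1) and Proposition 7(b) give

$$
\Pr\big(B(X,R)\not\subset A_\ell(X)\big)\le e^{-b^d/\Lambda}+Cb\,(2^\ell/n)^{1/d}.
$$

Apply this at the largest depth $\ell\le h$ with $\lceil n/2^\ell\rceil\ge N$. Choose $b$ large, and then $N\ge b^d$ large. If $n<N$, there is nothing to prove. ∎

*Proof of Theorem 1(ii) for $a>a^*$.* Set

$$
\alpha=\max_{J\neq\emptyset}\frac{|J|}{D\operatorname{rk}(J)}=\frac1{d(1-a^*)},
$$

and let $s$ be the largest power of two not exceeding $2^{-\alpha h}$. Proposition 7(a) gives $W(h,Cs)\le C2^{\varepsilon h}$. For $r=n^{-1/d}\log n$, Lemma 8 then gives

$$
\beta(h,r)\le Cr\,2^{(\alpha+\varepsilon)h}=n^{(1-a)(\alpha+\varepsilon)-1/d+o(1)} .
$$

This tends to $0$ if $\varepsilon$ is small. By (1), $R\le r$ except with probability $o(1)$. ∎

Comprehensive search needs more care, because its current radius can be far larger than $R$ while it backtracks. We use the fact that a large radius indicates an empty region, which must have small mass.

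*Proof of the upper bound in Theorem 1(i).* Condition on a sample satisfying Lemma 6. Let $s_*$ be the largest power of two not exceeding $n^{-1/d}$. For dyadic $s\in[s_*,1]$, let $Q_s$ be the dyadic cube of side $s$ containing $u$, and put

$$
p_\ell(s)=\nu\big(Q_s\cap\varphi^{-1}(A_\ell(X))\big).
$$

Each set of this form is split in two at the next level. So for fixed $\ell$ and $s$, the probability that $p_{\ell+1}(s)<p_\ell(s)/\log^3n$ is at most $2/\log^3n$. There are $O(\log^2n)$ pairs $(\ell,s)$. Discarding probability $o(1)$, we assume that this happens for none of them.

Fix $\ell<h$. Let $s\in[s_*,1]$ be the largest dyadic scale with $p_{\ell+1}(s)\le C_1\log n/n$. It exists for large $n$, since $p_{\ell+1}(s_*)\le\Lambda/n$. At this scale,

$$
p_\ell(s)\le\tau:=C_1\log^4n/n .
$$

Moreover, $A_{\ell+1}(X)$ holds a data point within distance $Cs$ of $X$. For $s<1$, this follows from Lemma 6(ii) applied to $Q_{2s}$. For $s=1$, it holds because the support is bounded.

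The search finishes $A_{\ell+1}(X)$ before it enters the sibling of that cell, so by then its radius is at most $Cs$. Every leaf it visits below the sibling is therefore within $Cs$ of $X$. Indeed, a child on the far side is tested, and a child on the side of the query is as close to $X$ as its parent.

For a cell $A$ and a cube $Q$ of side $s$, let $F(A,Q)$ count the leaves below $A$ that are within $Cs$ of $\varphi(Q)$. We have shown that

$$
V\le1+\sum_{\ell<h}\ \sum_{s}F(A_\ell(X),Q_s)\,\mathbf 1\{p_\ell(s)\le\tau\}.
$$

The $\nu$-integral of the term $(\ell,s)$ is at most

$$
\tau\sum_{A,Q}F(A,Q)\ \le\ \tau s^{-d}\,W(h,Cs)\ \le\ C\tau\,2^{\varepsilon h}\max_J2^{h|J|/D}s^{\operatorname{rk}(J)-d}.
$$

Since $\operatorname{rk}(J)\le d$ and $s\ge n^{-1/d}/2$, this is at most $n^{\gamma(a)+\varepsilon+o(1)}$. Sum the $O(\log^2n)$ terms and apply Markov's inequality. It follows that $V\le n^{\gamma(a)+2\varepsilon}$ except with probability $o(1)$. ∎

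### 4.2 Lower bounds

We have $\gamma(a)>0$ exactly when $a<a^*$. Otherwise $\gamma(a)=0$, and $V\ge1$ is the required bound. So assume $a<a^*$. Let $J$ attain the maximum in $\gamma(a)$, and put $k=\operatorname{rk}(J)$. Then $0<k<d$.

Extend a maximal independent subset of $J$ to a basis, and take the patch to be a graph over this basis. Write $u=(u',u'')\in\mathbb R^k\times\mathbb R^{d-k}$ accordingly. Since $J$ has rank $k$ throughout the patch, $\varphi_J$ depends only on $u'$. Let $h_J$ be the number of levels that split a coordinate in $J$. Then $|h_J-h|J|/D|\le D$, and so

$$
2^{h_J}n^{-k/d}=n^{\gamma(a)+o(1)}. \tag{2}
$$

**Lemma 9 (Leaves are thin).** *For every sample satisfying Lemma 6, there is a set $E'\subset E$ with $\nu(E\setminus E')\le1/\log n$ and the following property. For every leaf $A$ and every set $U$ contained in a cube of side $s$,*

$$
\nu\big(E'\cap U\cap\varphi^{-1}(A)\big)\le C\,2^{-h_J}s^{d-k}\log^2n .
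$$

*Proof.* Define

$$
f_A(u')=\int (f\mathbf 1_E)(u',u'')\,\mathbf 1\{\varphi(u',u'')\in A\}\,du''.
$$

Call $u'$ *heavy* for $A$ if $f_A(u')\ge2^{h_J-h}/\log n$. Let $E'$ be the set of $u\in E$ such that $u'$ is heavy for the leaf containing $\varphi(u)$.

Once $u'$ is fixed, the branch taken at any split in $J$ is determined. So the fiber over $u'$ meets at most $2^{h-h_J}$ leaves. Integrating over $u'$ gives $\nu(E\setminus E')\le1/\log n$.

By Lemma 6(i), $\int f_A\le\mu(A)\le C2^{-h}\log n$. The values $u'$ that are heavy for $A$ therefore have $k$-dimensional volume at most $C2^{-h_J}\log^2n$. Each fiber of $U$ has volume at most $s^{d-k}$, and $\nu$ has density at most $\Lambda$. ∎

*Proof of the lower bound in Theorem 1(i).* Let $s$ be the largest power of two not exceeding $n^{-1/d}/\log n$, and let $Q$ be the dyadic cube of side $s$ containing $u$. By (1), $\operatorname{diam}\varphi(Q)<R$ except with probability $o(1)$. The search then visits every leaf that meets $\varphi(Q)$.

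The cubes with $\nu(E'\cap Q)<s^d/\log n$ together carry at most $1/\log n$ of the mass of $E'$. So except with probability $o(1)$, the cube of the query has $\nu(E'\cap Q)\ge s^d/\log n$. By Lemma 9, $\varphi(Q)$ then meets at least $c\,2^{h_J}s^k/\log^3n$ leaves. By (2), this is $n^{\gamma(a)-o(1)}$. ∎

*Proof of Theorem 1(ii) for $a<a^*$.* Let $r=n^{-1/d}\log n$. Except with probability $o(1)$, the sample satisfies Lemma 6, $u\in E'$, and $R\le r$. Success then requires $X$ to be within $r$ of some data point in its own leaf.

Condition on the sample, and apply Lemma 9 to each data point, with its leaf and the preimage of the ball of radius $r$ around it. The probability of success is at most

$$
o(1)+Cn\,2^{-h_J}r^{d-k}\log^2n\ =\ o(1)+n^{-\gamma(a)+o(1)},
$$

which tends to $0$. ∎

## 5 Overlap of round-robin cells

We now prove Proposition 7. The argument is deterministic. We extend the tree to infinite depth with arbitrary thresholds that keep the cells nonempty.

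We descend the tree in stages. Each stage adds $T$ levels and divides the thickening by $\lambda$. Suppose that a cell is thinner than the thickening in the coordinates $J$, and much thicker in the others. Then splitting multiplies its thickened volume by about $2^{T|J|/D}$, while reducing the thickening divides that volume by $\lambda^{\operatorname{rk}(J)}$.

A given thickening need not separate the coordinates so cleanly. However, among many well-separated thickenings, all but $D$ do. We therefore follow the geometric mean of many thickened volumes.

### 5.1 The potential

Let $T$ be a multiple of $D$, and let $\lambda\ge4$ be a power of two. Choose an integer $m$ and a number $L$ with

$$
(2^T\lambda^d)^{D/m}\le2,\qquad L\ge\max\{4d\cdot4^T,\ 16dD\lambda\}.
$$

Set $\delta_i=L^{i-m-1}$ and $\rho_i=\delta_i/\lambda$ for $0\le i\le m+1$. In this section, $c,C,C_0$ depend only on the patch, while $c',C'$ may also depend on $T,\lambda,m,L$.

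A *pair at stage $t$* consists of a cell $A$ at depth $tT$ and a dyadic cube $Q$ of side $s=\lambda^{-t}$. It is *live* if $\varphi(Q)$ meets $A^{\delta_0s}$. Its *children* are the pairs $(A',Q')$ at stage $t+1$ with $A'\subset A$ and $Q'\subset Q$. The parent of a live pair is live. Define

$$
v_i(A,Q)=\operatorname{vol}\{u\in3Q:\varphi(u)\in A^{\delta_is}\},
\qquad
\Psi(A,Q)=\prod_{i=1}^m v_i(A,Q)^{1/m}.
$$

Let $Z_t$ be the number of live pairs at stage $t$, and let $\Phi_t$ be the sum of $\Psi$ over them. Since $\varphi$ is Lipschitz, a live pair has $c's^d\le\Psi\le3^ds^d$. Hence

$$
c's^dZ_t\le\Phi_t\le3^ds^dZ_t,
\qquad
W(tT,\delta_0s)\le s^dZ_t . \tag{3}
$$

Fix a live pair and a point $u_0\in Q$ with $\varphi(u_0)\in A^{\delta_0s}$. Let $\psi$ be the first-order Taylor polynomial of $\varphi$ at $u_0$. There is a $t_0$, independent of the tree, such that for $t\ge t_0$,

$$
\|\varphi-\psi\|\le Cs^2\le\delta_0s\quad\text{on }3Q. \tag{4}
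$$

Define the convex sets

$$
P(\rho)=\{u\in3Q:\psi(u)\in A^{\rho s}\},\qquad P=P(2\delta_0).
$$

Let $w_js$ be the width of $\psi_j$ on $P$. For $2\delta_0\le\rho\le1$, we have

$$
P(\rho)\supset B(u_0,c\rho s), \tag{5}
$$

$$
w_js\ \le\ \text{width of }\psi_j\text{ on }P(\rho)\ \le\ (w_j+C\rho)s. \tag{6}
$$

The upper bound in (6) follows from Lemma 5. Indeed, $\psi_I=\varphi_I$ is a dilation followed by a translation, so the condition $u\in3Q$ is itself a box constraint on $\psi(u)$. Thus every point of $P(\rho)$ is within $C\rho s$ of $P$.

The *thin coordinates* of the pair form the nested sets

$$
J_i=\{j:w_j\le\rho_i\},\qquad 1\le i\le m+1.
$$

Finally, put $g(J)=2^{T|J|/D}\lambda^{-\operatorname{rk}(J)}$.

**Lemma 10 (One stage).** *For every live pair at a stage $t\ge t_0$,*

$$
\sum_{\text{children}}\Psi(A',Q')\ \le\ C_0\Big(\max_{1\le i\le m}g(J_i)\Big)\,\Psi(A,Q).
$$

*Proof.* The cubes $3Q'$ lie in $3Q$, and they cover almost every point at most $3^d$ times. Therefore

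$$
\sum_{\text{children}}v_i(A',Q')\le3^d\sum_{A'}\operatorname{vol}\{u\in3Q:\varphi(u)\in(A')^{\rho_is}\}. \tag{7}
$$

Call $i\in\{1,\dots,m\}$ *good* if $J_i=J_{i+1}$. At most $D$ indices are not good. Fix a good $i$, and let $K=P(2\rho_i)$.

*Splitting.* By (4), the sum on the right of (7) is at most

$$
\int_K\#\{A':\psi(u)\in(A')^{2\rho_is}\}\,du .
$$

Consider a node between $A$ and the cells $A'$, with coordinate $j$ and threshold $\theta$. The point $\psi(u)$ lies in the thickenings of both children of this node only if $|\psi_j(u)-\theta|\le2\rho_is$. If $j\notin J_i$, then $w_j>L\rho_i$. By (6) and Lemma 4, the condition then holds on at most a fraction $4d/L$ of $K$.

There are fewer than $2^T$ nodes, so these exceptional sets together cover at most a fraction $2^{-T}$ of $K$. On them the integrand is at most $2^T$. Elsewhere, branching occurs only at the $T|J_i|/D$ levels that split a coordinate in $J_i$. The integral is thus at most

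$$
2\cdot2^{T|J_i|/D}\operatorname{vol}K. \tag{8}
$$

*Reducing the thickening.* Let $k=\operatorname{rk}(J_i)$, and choose $k$ independent coordinates in $J_i$. By (6), each has width at most $C\rho_is$ on $K$. Their gradients have a dual system of vectors, each of norm at most $H(\nabla\varphi(u_0))\le C$.

Translate $K$ along these dual vectors in steps of $2C\rho_is$. Since $\delta_i=\lambda\rho_i$, this produces at least $(c\lambda)^k$ disjoint translates of $K$ inside $K+B_0$, where $B_0\subset P(\delta_i/2)$ is the ball given by (5).

Since $\lambda\ge4$, we also have $K\subset P(\delta_i/2)$. By convexity, $\frac12(K+B_0)\subset P(\delta_i/2)$. By (4), the last set has volume at most $v_i(A,Q)$. Hence

$$
\operatorname{vol}K\le C\lambda^{-k}v_i(A,Q). \tag{9}
$$

*Averaging.* For good $i$, (7), (8) and (9) give

$$
\sum_{\text{children}}v_i(A',Q')\le Cg(J_i)\,v_i(A,Q).
$$

For every $i$, the right side of (7) is at most $3^d2^Tv_i(A,Q)$, and $g(J_i)\ge\lambda^{-d}$. So the same bound holds for the remaining indices with an extra factor $2^T\lambda^d$. By Hölder's inequality,

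$$
\sum_{\text{children}}\Psi
\le\prod_{i=1}^m\Big(\sum_{\text{children}}v_i\Big)^{1/m}
\le C\,(2^T\lambda^d)^{D/m}\Big(\max_ig(J_i)\Big)\Psi(A,Q).
$$

The choice of $m$ completes the proof. In particular, $C_0$ does not depend on $T$ or $\lambda$. ∎

### 5.2 The general bound

*Proof of Proposition 7(a).* Let $\Gamma(\alpha)=\max_J(|J|/D-\alpha\operatorname{rk}(J))$, and first fix $\alpha>0$. Put $\lambda=2^{\lceil\alpha T\rceil-1}$, with $T$ so large that $\lambda\ge4$ and $C_02^d\le2^{\varepsilon T}$.

Then $g(J)\le2^d2^{T\Gamma(\alpha)}$ for every $J$. By Lemma 10,

$$
\Phi_{t+1}\le2^{T(\Gamma(\alpha)+\varepsilon)}\Phi_t\qquad(t\ge t_0).
$$

Also $\Phi_{t_0}\le3^d2^{t_0T}$ for every tree.

Given $\ell$, take $t=\lceil\ell/T\rceil$. Since $\lambda<2^{\alpha T}$, we have $\delta_0\lambda^{-t}\ge2^{-\alpha\ell}$ for all large $\ell$. By (3) and the monotonicity of $W$,

$$
W(\ell,2^{-\alpha\ell})\le C'\,2^{(\Gamma(\alpha)+\varepsilon)\ell}.
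$$

This is the claim for $\rho=2^{-\alpha\ell}$. Bounded values of $\ell$, and all $\rho\ge1$, are covered by the trivial bound $W\le2^\ell$.

To treat all $\alpha\in[0,\alpha_0]$ at once, round $\alpha$ down to a multiple of $\varepsilon/d$. There are finitely many such multiples. Rounding can only increase $W$, and it increases $\Gamma$ by at most $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### 5.3 The balanced case

*Proof of Proposition 7(b).* Suppose first that there is a single block. Let $T$ be a multiple of $dD$, and put $\lambda=2^{T/d}$. By the strict inequalities in Definition 2, we can take $T$ so large that $\lambda\ge4$ and $C_0\,g(J)\le1/2$ for every nonempty proper $J$.

Call a live pair *thick* if $J_1=\emptyset$, and *small* if $J_m=[D]$. For any other live pair, all of $J_1,\dots,J_m$ are nonempty and proper, so Lemma 10 halves its potential. We count the thick and small pairs at a stage $t\ge t_0$.

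*Thick pairs.* Here every $w_j$ exceeds $\rho_1=L\delta_0/\lambda$. Remove from $P$ the points at which some $\psi_j$ is within $2\delta_0s$ of an endpoint of the $j$-th side of $A$. By Lemma 4, this removes at most a fraction $8dD\lambda/L\le1/2$ of $P$.

By (4), the remaining points satisfy $\varphi(u)\in A$. So by (5), $\operatorname{vol}(3Q\cap\varphi^{-1}(A))\ge c's^d$. The cells at a given depth are disjoint, so each cube belongs to at most $C'$ thick pairs. There are at most $C's^{-d}$ thick pairs in all.

*Small pairs.* Here every $w_j\le1/L$, so $\operatorname{diam}P\le Cs/L$. We take $L$ large enough that this is less than $s$. Since $P$ contains $u_0\in Q$, it does not touch the boundary of $3Q$.

At a vertex of the polytope $P$, there are $d$ independent tight constraints, and all of them come from $A^{2\delta_0s}$. Their coordinates form a basis $I'$. So $\varphi_{I'}(Q)$ lies within $Cs$ of a corner of the projection of $A$ on $I'$. A cell has at most $2^d\binom Dd$ such corners, and each $\varphi_{I'}$ is bi-Lipschitz. Thus each cell belongs to at most $C$ small pairs. There are at most $C2^{tT}=Cs^{-d}$ small pairs in all.

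The children of any one pair have total potential at most $C's^d$. It follows that

$$
\Phi_{t+1}\le\tfrac12\Phi_t+C'\qquad(t\ge t_0).
$$

So $\Phi_t$ is bounded, and $Z_t\le C's^{-d}$ by (3). Lemma 8 gives $\beta(tT,r)\le C'r/s=C'r\,2^{tT/d}$. Other depths follow by monotonicity.

Now suppose that there are several blocks $S_1,\dots,S_q$, with ranks $d_1,\dots,d_q$. These ranks sum to $d$, so the basis $I$ has exactly $d_i$ elements in $S_i$. Write $u=(u^1,\dots,u^q)$ accordingly. Since the ranks are constant on the patch, $\varphi_{S_i}$ depends only on $u^i$. As a function of $u^i$, it is a patch of dimension $d_i$ in $\mathbb R^{S_i}$ that satisfies the single-block condition.

Fix all components of $u$ except $u^i$. This determines the branch at every split outside $S_i$. Contracting those splits leaves a round-robin tree on $\mathbb R^{S_i}$ of depth at most $\ell|S_i|/D+D$. By the single-block case, its boundary volume is at most

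$$
C'r\,2^{\ell|S_i|/(Dd_i)}=C'r\,2^{\ell/d},
$$

uniformly in the fixed components. Integrate over those components and sum over $i$. ∎

## 6 Cost of search in the maximum-spread tree

Consider the first cut that passes close to the query. The cell being cut still holds the nearest neighbor, and it also holds a point much farther away. The maximum-spread rule therefore picks a coordinate in which the data of the cell are long. We show that the cell is long in this coordinate even near the query, so that few queries can be close to the cut.

*Proof of Theorem 3.* Fix $\delta>0$. It suffices to bound the failure probability by $4\delta$ for all large $n$, since smaller $n$ are covered by increasing $N$. Choose $b$ with $e^{-b^d/\Lambda}\le\delta$, and put $r=bn^{-1/d}$. By (1), $R\le r$ except with probability $\delta$.

Call a cut $(j,\theta)$ on the path of $X$ *close* if $|X_j-\theta|\le r$. Let $m_\ell=\lfloor n/2^\ell\rfloor$. We must exclude close cuts at the depths $\ell$ with $m_\ell\ge N$.

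*The top of the tree.* Let $\Delta_0>0$ be a small constant, fixed below in terms of the patch and $\Lambda$. Let $\sigma(A)$ be the sum of the $D$ coordinate ranges of the data in $A$. It bounds the diameter of those data. Splitting the largest range gives

$$
\sigma(A_{\rm left})+\sigma(A_{\rm right})\le(2-1/D)\,\sigma(A).
$$

So the fraction of nodes at depth $\ell$ whose data have diameter above $\Delta_0$ is at most $C(1-\frac1{2D})^\ell/\Delta_0$. At any fixed depth $\ell$, Lemma 6(i) bounds the mass of each cell by $C2^{-\ell}$ for large $n$.

We can therefore fix a depth $\ell_0$ such that the data in $A_{\ell_0}(X)$ have diameter at most $\Delta_0$, except with probability $\delta+o(1)$. The probability of a close cut at a depth less than $\ell_0$ is at most

$$
2^{\ell_0}\sup_{j,\theta}\mu\{x:|x_j-\theta|\le r\},
$$

which is $o(1)$ because the coordinates have continuous distributions.

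*A distant point in every large cell.* For each $\ell$ with $m_\ell\ge N$, let $s_\ell$ be the largest power of two not exceeding $r\,m_\ell^{1/(3d)}$. If $N\ge4^{3d}$, then

$$
2r\le s_\ell\le bn^{-2/(3d)}.
$$

In particular, $s_\ell^2=o(r)$ uniformly in $\ell$. By (1), the probability that some ball $B(X,s_\ell)$ holds at least $m_\ell$ data points is at most

$$
\sum_{\ell:\,m_\ell\ge N}\Lambda b^dm_\ell^{-2/3}\le Cb^dN^{-2/3}.
$$

*The first close cut.* Condition on the sample, and discard the queries in the exceptional events above. Fix $\ell\ge\ell_0$ with $m_\ell\ge N$, and write $s=s_\ell$. Fix a dyadic cube $Q$ of side $s$ that meets $E$. Let $\psi$ be the first-order Taylor polynomial of $\varphi$ at a fixed point of $Q\cap E$. As $A$ ranges over the cells at depth $\ell$, the convex sets

$$
P_A=3Q\cap\psi^{-1}(A)
$$

partition $3Q$.

Suppose that $X=\varphi(u)$, with $u\in Q\cap E$, has its first close cut $(j,\theta)$ at the cell $A=A_\ell(X)$. Then $B(X,r)\subset A$. Since $\|\psi(u)-X\|\le Cs^2<r$, the point $\psi(u)$ is interior to $A$, and

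$$
u\in P_A,\qquad|\psi_j(u)-\theta|\le2r. \tag{10}
$$

We claim that $\psi_j$ has width at least $cs$ on $P_A$.

Let $\Delta$ be the largest distance from $X$ to a data point in $A$. The cell holds at least $m_\ell$ points, and one of them is the nearest neighbor. So $s<\Delta\le2\Delta_0$, and the data in $A$ have diameter at least $\Delta-r\ge\Delta/2$. Coordinate $j$ has the largest range, so some data point $y\in A$ satisfies

$$
|y_j-X_j|\ge\frac{\Delta}{4\sqrt D},\qquad\|y-X\|\le\Delta .
$$

Since $M$ is embedded, for small $\Delta_0$ we have $y=\varphi(z)$ with $z\in3Q_0$ and $\|z-u\|\le C\Delta$. Taylor's theorem gives $\|\psi(z)-y\|\le C\Delta^2$.

Apply Lemma 5 to the closure $\bar A$. Its preimage contains $u$, and the Hoffman constant is at most $\Lambda$. We obtain a point $z'$ with $\psi(z')\in\bar A$ and $\|z'-z\|\le C\Delta^2$. For small enough $\Delta_0$,

$$
|\psi_j(z')-\psi_j(u)|\ge\frac{\Delta}{4\sqrt D}-C\Delta^2\ge\frac{\Delta}{8\sqrt D},
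\qquad
\|z'-u\|\le C_2\Delta,
$$

where $C_2\ge1$ is a constant. The point $u+\frac{s}{2C_2\Delta}(z'-u)$ lies in $3Q$, and by convexity $\psi$ maps it into the interior of $A$. At this point, $\psi_j$ differs from $\psi_j(u)$ by at least $cs$. This proves the claim.

By (10) and Lemma 4, the parameters $u\in Q\cap E$ whose first close cut is at $A$ have volume at most $C(r/s)\operatorname{vol}P_A$. Sum over $A$, and then over $Q$. The probability that the first close cut is at depth $\ell$ is at most

$$
Cr/s_\ell\le Cm_\ell^{-1/(3d)}.
$$

Summing over $\ell$, the total failure probability is at most

$$
2\delta+Cb^dN^{-2/3}+CN^{-1/(3d)}+o(1).
$$

This is below $4\delta$ when $N$ and $n$ are large. ∎

## 7 Final remarks

On a manifold, the exponent of the round-robin tree depends only on the coordinate ranks. The density and the curvature affect lower-order terms. Redundant features can be expensive: replacing uniform planar data $(s,t)$ by $(s,s,t)$ raises the number of visited leaves from $O(1)$ to $n^{1/6+o(1)}$. The maximum-spread rule has no such weakness.

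The proofs of Theorems 1 and 2 work one patch at a time. If the ranks are locally constant almost everywhere but differ between regions, the same conclusions hold with the ranks at the query.

Three questions remain open. First, the exponent can be zero without $\mu$ being balanced, as on the plane $(s,s,t,s+t)$. There we prove $V=n^{o(1)}$ but do not know whether $V$ is bounded. Second, our bounds hold in probability, and we make no claim about the expected cost. Third, our constants depend on $\mu$, so the results do not describe the regime in which $D$ grows with $n$.
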